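# Optimal Approximation of Convex Polynomials over Data Streams

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We show that every nonnegative convex polynomial of constant degree $k$ in the $m$ frequencies of a stream with deletions can be approximated within $1\pm\epsilon$ in one pass and $\tilde O(m^{1-1/k})$ space. No symmetry or separability is needed. The space depends polylogarithmically on the range of the nonzero values, and tables that depend only on the polynomial are not charged. The exponent is optimal for every even $k\ge4$: some convex form requires $\Omega(m^{1-1/k}/\log m)$ bits, for a small constant $\epsilon$ and streams of polynomial length.

The main tool is a Hardy–Littlewood inequality for multilinear forms on arbitrary normed spaces. It also gives a non-uniform $(k+1)$-pass algorithm, using $\tilde O(m^{1-1/(2k+1)})$ space, that additively estimates any degree-$k$ polynomial bounded on a convex body containing the frequency vector.

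**Keywords:** streaming algorithms, frequency moments, convex polynomials

## 1. INTRODUCTION

A streaming algorithm reads insertions and deletions of items from $[m]$. It must estimate a function of the resulting frequency vector $f$ in much less than $m$ space. The central example is the frequency moment $F_k=\sum_i|f_i|^k$ of Alon, Matias and Szegedy [3], who achieved space $\tilde O(m^{1-1/k})$ for insertions. Indyk and Woodruff [15] achieved $\tilde O(m^{1-2/k})$ for every real $k>2$, with deletions, matching the lower bounds of [5, 11].

The method of [15] groups items by frequency and estimates the sizes of the groups. It led to general theorems for sums $\sum_i g(f_i)$ [8, 9] and for symmetric norms [6]. These functions depend only on the histogram of $f$, and much less is known beyond that case. The norms with constant-size sketches are characterized in [4], but that result does not say which norms have sublinear sketches. A suggestive example is the Schatten $p$-norm of a square matrix with $m$ entries. Its sketching dimension is $\Theta(m^{1-2/p})$ for even $p$ (see [19]), and Yang [26] recently showed that it is $m^{1-o(1)}$ for all other finite $p$. So the easy cases are exactly those in which the $p$-th power of the norm is a polynomial.

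We prove that this is a general phenomenon. *Every nonnegative convex polynomial of degree $k$ can be approximated in one pass and $\tilde O(m^{1-1/k})$ space* (Theorem 11; the space model is in Section 2). *For every even $k\ge4$, this bound is tight for the class* (Theorem 12). For even $k$ the class contains regularized losses $\|Af-b\|_k^k+\|Bf\|_2^2$ and the $k$-th power of the Schatten $k$-norm of $\sum_i f_iA_i$, for arbitrary matrices. More generally, it contains the $k$-th power of every polynomial norm of degree $k$ [2]. To our knowledge, no $o(m)$ bound was known for the class, even for $k=4$. Neither hypothesis can simply be dropped. The nonconvex polynomial $\sum_i f_{2i-1}^2f_{2i}^2$ encodes set disjointness, and [26] rules out general convex functions.

We also give two extensions.

- The exponent $1-2/p$ of [15] holds for $F_p(Af)$, for every fixed matrix $A$ with any number of rows and every real $p>2$ (Theorem 16).
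- Any degree-$k$ polynomial bounded by 1 on a convex body containing $f$ can be estimated within $\pm\epsilon$ by a non-uniform algorithm with $k+1$ passes and $\tilde O(m^{1-1/(2k+1)})$ space (Theorem 17). Here we determine the exponent only to be $1-\Theta(1/k)$.

Unlike [15], we do not obtain polylogarithmic update time.

**Our techniques:** The estimator is simple. We change coordinates, keep $k$ independent copies of CountSketch [12], and substitute their estimates of $f$ into the multilinear forms of the polynomial. Related estimators, with the same exponent $1-1/k$, appear in simulations of quantum query algorithms [1, 10]. The coordinates come from a determinant maximization in the style of Lewis [17].

The difficulty is the variance, which depends on the Euclidean norms of the coefficient tensors. On $\ell_p$ spaces these are controlled by the inequalities of Hardy and Littlewood [13] and Praciano-Pereira [23], whose proofs work coordinate by coordinate. A general convex polynomial has no distinguished coordinates. We prove an inequality for arbitrary norms (Theorem 6) by induction on the number of arguments. Either two arguments can be merged into one, or one can be replaced by a Gaussian vector.

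The hard polynomial is a random perturbation of $\|f\|_2^k$. A second moment calculation, as for spiked tensors [20], shows that it defeats any fixed sketch. Since the sketch may depend on the polynomial, we then use a Gaussian rotation argument to defeat all sketches at once.

## 2. NOTATION AND PRELIMINARIES

The stream has at most $n$ unit increments and decrements, and frequencies may be negative. Call $f\in\mathbb Z^m$ *admissible* if all $|f_i|\le n$. A function has *range $M$* if its values on admissible vectors lie in $\{0\}\cup[1/M,M]$. A nonnegative polynomial of constant degree with polynomially bounded integer coefficients has range $(mn)^{O(1)}$.

Space is the number of bits kept between updates, including random seeds. The program may depend on the function being estimated, and its fixed tables are not charged. Algorithms must succeed with probability $2/3$.

The degree $k$ is a constant, $0<\epsilon<1$, and $C$ denotes constants depending only on $k$. The notation $\tilde O$ hides a polynomial in $1/\epsilon$ and $\log(mnM)$. We write $X\lesssim Y$ for $X\le C(\log m)^C\,Y$.

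We use $|\cdot|$ for the Euclidean norm of a vector or tensor, $\|\cdot\|_{op}$ for the spectral norm, and $\Pi_V$ for orthogonal projection onto $V$. A multilinear form $T$ is identified with its coefficient tensor. We write $|T|_V$ for its Euclidean norm when every argument is restricted to $V$. If the arguments lie in normed spaces, $\|T\|$ is the supremum of $T$ over their unit balls. Let $\gamma_V$ be a standard Gaussian vector in $V$. For a norm $\|\cdot\|$, put
$$\ell(V)=(\mathbf E\|\gamma_V\|^2)^{1/2}.$$

FACT 1. *(a) A univariate polynomial of degree at most $k$ that is bounded by 1 on $[0,1]$ has coefficients bounded by $C$.*

*(b) If $Q$ has degree at most $k$ and $|Q|\le1$ on the unit ball of a norm, then $Q(y)=\sum_{d=0}^kB_d(y,\dots,y)$ for symmetric $d$-linear forms with $\|B_d\|\le C$.*

Part (b) follows from (a) and the polarization identity
$$B(z_1,\dots,z_d)=\frac1{d!}\sum_{I\subseteq[d]}(-1)^{d-|I|}B(z_I,\dots,z_I),\qquad z_I=\sum_{i\in I}z_i.\tag{1}$$

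FACT 2. *(a) [22] The function $\ell(V)$ is monotone in $V$, and $(\mathbf E\|\gamma_V\|^j)^{1/j}\le C\,\mathbf E\|\gamma_V\|$ for $j\le2k$.*

*(b) [24] A centered Gaussian $d_1\times d_2$ matrix $Z$, with arbitrary correlations, satisfies*
$$\mathbf E\|Z\|_{op}^2\le C\log(d_1+d_2)\max\big(\|\mathbf EZZ^\top\|_{op},\|\mathbf EZ^\top Z\|_{op}\big).$$

LEMMA 3. *Let $B$ be a symmetric $d$-linear form, $d\le k$, and let $T_j=B(y,\dots,y,\cdot,\dots,\cdot)$ have $j$ free arguments. Let $e_1,e_2,\dots$ be independent centered vectors with covariance at most $\nu^2\Pi_V$. Then $\hat T=B(y+e_1,\dots,y+e_{d-j},\cdot,\dots,\cdot)$ satisfies*
$$\mathbf E|\hat T-T_j|_V^2\le C\sum_{i=j+1}^d\nu^{2(i-j)}|T_i|_V^2.$$

PROOF. Expand $\hat T-T_j$ according to the nonempty set of arguments that receive an error vector. Different terms are uncorrelated. The tensor product of $h$ error vectors has covariance at most $\nu^{2h}\Pi_V^{\otimes h}$. □

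## 3. THE ALGORITHM

### 3.1 An Idealized Algorithm

Fix a norm on $\mathbb R^m$, and a polynomial $Q=\sum_dB_d$ of degree at most $k$ with $|Q|\le C$ on the unit ball. For now we allow real counters, aim for additive error, and make the following assumption.

ASSUMPTION 4. *(i) Every $y$ satisfies $|y|\le C\sqrt m\,\|y\|$.*

*(ii) For $1\le j\le k$, every $j$-linear form satisfies $|T|^2\lesssim m^{-\min(2j/k,\,1)}\|T\|^2$.*

**Estimate** (vector $y$, width $s$):

1. Independently for each $i\in[k]$, choose a pairwise independent $h_i:[m]\to[s]$ and 4-wise independent signs $\sigma_i:[m]\to\{\pm1\}$.
2. Maintain the counters $c_i[b]=\sum_{l:\,h_i(l)=b}\sigma_i(l)y_l$.
3. Define vectors $\hat y_i$ by $\hat y_i(l)=\sigma_i(l)\,c_i[h_i(l)]$.
4. Output $\sum_dB_d(\hat y_1,\dots,\hat y_d)$.

If $s\ge m$, we store $y$ instead.

CLAIM 5. *Under Assumption 4, there is a width*
$$s\lesssim\epsilon^{-2}m^{1-2/k}+\epsilon^{-2/k}m^{1-1/k}$$
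*such that, whenever $\|y\|\le2$, the output is within $\epsilon$ of $Q(y)$ with probability at least $0.9$.*

PROOF. Each $\hat y_i$ has mean $y$, and for every $v$,
$$\mathbf E\langle v,\hat y_i-y\rangle^2=\frac1s\sum_{l\ne l'}\big(v_l^2y_{l'}^2+v_ly_lv_{l'}y_{l'}\big)\le\frac{2|v|^2|y|^2}s.$$
By (i), the error has covariance at most $(Cm/s)I$. Each form $B_d(y,\dots,y,\cdot,\dots,\cdot)$ has norm at most $C$. So Lemma 3 and (ii) show that the mean squared error of the output is
$$\lesssim\sum_{j=1}^k(m/s)^j\,m^{-\min(2j/k,\,1)}.$$
A term with $j\le k/2$ equals $(m^{1-2/k}/s)^j$. For $s\le m$, every other term is at most $(m^{1-1/k}/s)^k$. The claim follows from Chebyshev's inequality. □

### 3.2 An Inequality for Multilinear Forms

Let $T$ be a form on Euclidean spaces $V_1,\dots,V_j$. For $I\subseteq[j]$, let $T_{(I)}$ be the matrix with rows indexed by the arguments in $I$ and columns indexed by the others. Put
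$$\rho_I(T)=T_{(I)}T_{(I)}^\top,\qquad\tau(T)=\max_i\|T_{(i)}\|_{op}.$$
Note that $\tau(T)\le|T|$. For $i\in I$, the matrix $\rho_i$ is a partial trace of $\rho_I$, and partial traces preserve the semidefinite order. Restricting arguments to subspaces increases neither $\|T\|$ nor any $\|T_{(i)}\|_{op}$.

THEOREM 6. *Let $V_1,\dots,V_j$, with $j\le k$, have dimension at most $m$. Suppose each $V_i$ carries a norm with $\ell_i(W)\le(\dim W)^{a_i}$ for all nonzero subspaces $W\subseteq V_i$, where $a_i\ge0$ and $a=\sum_ia_i\le1/2$. Then every $j$-linear form satisfies*
$$|T|^{2-2a}\lesssim\|T\|\;\tau(T)^{1-2a}.$$

For $Z\in V_1\otimes V_2$, let $\|Z\|_\pi$ be the projective norm. This is the infimum of $\sum\|u\|_1\|v\|_2$ over decompositions $Z=\sum u\otimes v$, where the subscripts refer to the norms on $V_1$ and $V_2$.

LEMMA 7. *Under the hypotheses of Theorem 6, if $Z$ has rank at most $t$, then $\|Z\|_\pi\le t^{a_1+a_2}\|Z\|_{op}$.*

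PROOF. By the singular value decomposition, $Z/\|Z\|_{op}$ is a convex combination of partial isometries $U$ of rank at most $t$. Let such a $U$ have column space $W$ and row space $W'$. Then $U=\mathbf E[\gamma_W\otimes U^\top\gamma_W]$, and $U^\top\gamma_W$ is standard Gaussian in $W'$. Cauchy–Schwarz gives $\|U\|_\pi\le\ell_1(W)\ell_2(W')$. □

PROOF OF THEOREM 6. We induct on $j$. For $j=1$, the hypothesis applied to lines gives $\|y\|\le|y|$. Hence $\tau(T)=|T|\le\|T\|$.

Let $j\ge2$ and normalize $|T|=1$. Split each $V_i$ according to the singular values of $T_{(i)}$, using the ranges $(2^{-h-1}\tau(T),2^{-h}\tau(T)]$. Singular values below $(2jm)^{-1/2}$ account for at most $1/(2j)$ of $|T|^2$ for each $i$, and we discard them. This leaves $O(\log m)$ ranges per argument.

We can therefore choose one range $(\theta_i/2,\theta_i]$ per argument so that the restriction $S$ of $T$ to the chosen subspaces has $1\lesssim|S|\le1$. Rename these subspaces $V_i$, and order them so that $\theta=\theta_1$ is largest. Then
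$$\tau(S)\le\theta\le\tau(T),\qquad\dim V_1\le4\theta^{-2}.$$
Since $a\le1/2$, it suffices to prove
$$\|S\|\gtrsim\theta^{2a-1}.\tag{2}$$

For $i\ge2$, let $P_i$ be the projection in $V_1\otimes V_i$ onto the left singular vectors of $S_{(1,i)}$ with singular value above $\theta$. Put $\delta=1/(1000j)$.

*Case 1: $|P_iS|^2>\delta|S|^2$ for some $i$, say $i=2$.* We merge the first two arguments. Choose $\theta'\ge\theta$ so that the left singular vectors of $S_{(1,2)}$ with values in $(\theta',2\theta']$ span a space $W\subseteq V_1\otimes V_2$ with $|\Pi_WS|\gtrsim1$.

View $Z=\gamma_W$ as a matrix. Its covariance is $\Pi_W\preceq\rho_{\{1,2\}}(S)/\theta'^2$. Taking the two partial traces gives
$$\mathbf EZZ^\top\preceq(\theta/\theta')^2I,\qquad\mathbf EZ^\top Z\preceq(\theta/\theta')^2I.$$
The rank of $Z$ is at most $4\theta^{-2}$. By Fact 2(b) and Lemma 7,
$$\beta:=(\mathbf E\|Z\|_\pi^2)^{1/2}\lesssim(\theta/\theta')\,\theta^{-2(a_1+a_2)}.$$

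Give $W$ the norm $\|\cdot\|_\pi/\beta$, which satisfies the hypothesis with exponent 0. Regard $S'=\Pi_WS$ as a $(j-1)$-linear form on $W,V_3,\dots,V_j$. It has $|S'|\gtrsim1$, $\tau(S')\le2\theta'$ and $\|S'\|\le\beta\|S\|$. Put $a'=a-a_1-a_2$. Induction, with $m^2$ as the dimension bound, gives $\beta\|S\|\gtrsim\theta'^{\,2a'-1}$. Therefore
$$\|S\|\gtrsim\theta^{2(a_1+a_2)-1}\,\theta'^{\,2a'}\ge\theta^{2a-1}.$$

*Case 2: $|P_iS|^2\le\delta|S|^2$ for all $i\ge2$.* We substitute $\gamma=\gamma_{V_1}$ for the first argument, obtaining a form $S_\gamma$. For each $i\ge2$, write $(S_\gamma)_{(i)}=Z_i+E_i$, where $Z_i$ comes from $S^i=(I-P_i)S$ and $E_i$ comes from $P_iS$. Then $\mathbf E|E_i|^2\le\delta|S|^2$.

Since $P_i$ is a spectral projection of $\rho_{\{1,i\}}(S)$, we have $\rho_{\{1,i\}}(S^i)\preceq\rho_{\{1,i\}}(S)$ and $\|S^i_{(1,i)}\|_{op}\le\theta$. Thus
$$\mathbf EZ_iZ_i^\top=\rho_i(S^i)\preceq\rho_i(S)\preceq\theta^2I,\qquad\mathbf EZ_i^\top Z_i=(S^i_{(1,i)})^\top S^i_{(1,i)}\preceq\theta^2I.$$
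Fact 2(b) now gives $\mathbf E\|Z_i\|_{op}^2\lesssim\theta^2$.

The nonnegative quadratic form $|S_\gamma|^2$ has mean $|S|^2$ and second moment at most $3|S|^4$. By Paley–Zygmund, $|S_\gamma|^2\ge|S|^2/2$ with probability at least $1/12$. By Markov's inequality, the bounds
$$4\sum_i|E_i|^2\le|S|^2/4,\qquad\max_i\|Z_i\|_{op}\lesssim\theta,\qquad\|\gamma\|_1\le10(4\theta^{-2})^{a_1}$$
fail with probabilities at most $0.016$, $0.01$ and $0.01$. Fix a $\gamma$ satisfying all four conditions.

From each $V_i$, remove the left singular vectors of $(S_\gamma)_{(i)}$ with value above $2\|Z_i\|_{op}$. If $u$ is such a vector, with value $\lambda$, then $|E_i^\top u|\ge\lambda/2$. So the removal costs at most $4|E_i|^2$ of the squared norm. The restricted form $S'$ therefore has
$$|S'|\ge|S|/2,\qquad\tau(S')\lesssim\theta,\qquad\|S'\|\lesssim\theta^{-2a_1}\|S\|.$$
Induction gives $\|S'\|\gtrsim\theta^{2(a-a_1)-1}$, and (2) follows. □

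COROLLARY 8. *If $\ell(W)\le C(\dim W/m)^{1/k}$ for all subspaces $W\subseteq\mathbb R^m$, then Assumption 4(ii) holds.*

PROOF. Put $\alpha=\min(1/k,1/(2j))$. The norm $m^\alpha\|\cdot\|/C$ satisfies the hypothesis of Theorem 6 with all $a_i=\alpha$. Using $\tau(T)\le|T|$, we get $|T|\lesssim m^{-j\alpha}\|T\|$. □

The next corollary is used in Section 5.2. It plays the role of the usual bound on the tail of a vector after its heavy items are removed.

COROLLARY 9. *Suppose $\ell(\mathbb R^m)\le1$. For every $j$-linear form $T$, subspace $V$ and integer $t\ge1$, some $V'\subseteq V$ of codimension at most $t$ in $V$ has $|T|_{V'}\lesssim\|T\|/\sqrt t$.*

PROOF. Let the current restriction of $T$ have Euclidean norm $\sigma>0$. Take a left singular vector attaining its value of $\tau$, and pass to the orthogonal complement. By Theorem 6 with $a=0$, this decreases $\sigma^2$ by at least $\tau^2\gtrsim\sigma^4/\|T\|^2$. So $1/\sigma^2$ increases by $\gtrsim1/\|T\|^2$. Repeat $t$ times. □

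### 3.3 Choosing the Coordinates

LEMMA 10. *Let $R$ be an even convex polynomial of degree at most $k$ with $R(0)=0$. Suppose $\{R\le1\}$ is bounded, and let $\|\cdot\|$ be the norm with this unit ball. After a linear change of coordinates, Assumption 4 holds.*

PROOF. Let $\phi(\Sigma)=\mathbf ER(g)$ for $g\sim N(0,\Sigma)$. This is a polynomial in $\Sigma$, with gradient $\frac12\mathbf E\nabla^2R(g)$. Convexity gives $R(y)\ge\|y\|-1$, so $\{\Sigma\succeq0:\phi(\Sigma)\le1\}$ is compact. Maximize $\det\Sigma$ over this set, and change coordinates so that the maximizer is $I$. Writing $\gamma=\gamma_{\mathbb R^m}$, we have $\mathbf ER(\gamma)=1$.

Let $c=\mathbf E\langle\nabla R(\gamma),\gamma\rangle$, which equals $\operatorname{tr}\mathbf E\nabla^2R(\gamma)$ by Gaussian integration by parts. This is the derivative at $u=1$ of the convex polynomial $\mathbf ER(u\gamma)$, which rises from 0 to 1 on $[0,1]$. So $1\le c\le C$. The Lagrange condition gives
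$$\mathbf E\nabla^2R(\gamma)=(c/m)I.\tag{3}$$

Part (i) follows from (3) and Facts 1(b) and 2(a), since $\mathbf E\|\gamma\|\le2$:
$$(c/m)|y|^2=\mathbf E\,y^\top\nabla^2R(\gamma)y\le C\,\mathbf E(1+\|\gamma\|)^{k-2}\|y\|^2\le C\|y\|^2.$$

For part (ii), let $\dim W=t\ge1$ and put $h(u)=\mathbf ER(\gamma_{W^\perp}+u\gamma_W)$, with independent Gaussians. This is an even convex polynomial with $h(0)\le h(1)=1$. Integration by parts and (3) give $h'(1)=ct/m$. Hence $0\le h(u)-h(0)\le ct/m$ on $[0,1]$.

By Fact 1(a), $h(u)\le1+C(t/m)u^k$ for $u\ge1$. Take $u=(m/t)^{1/k}$. Jensen's inequality yields
$$u\,\mathbf E\|\gamma_W\|-1\le\mathbf ER(u\gamma_W)\le h(u)\le C.$$
So $\ell(W)\le C(t/m)^{1/k}$, and Corollary 8 applies. □

### 3.4 The 1-pass Algorithm

THEOREM 11. *Let $P$ be a nonnegative convex polynomial on $\mathbb R^m$, of degree at most $k$ and range $M$. There is a 1-pass algorithm that approximates $P(f)$ within a factor $1\pm\epsilon$ using*
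$$\big(\epsilon^{-2}m^{1-2/k}+\epsilon^{-2/k}m^{1-1/k}\big)\log^{O(1)}(mnM/\epsilon)$$
*bits of space.*

PROOF. Let $f^*$ minimize $P$ over admissible vectors. Put
$$Q(y)=P(f^*+y),\qquad R(y)=Q(y)+Q(-y)-2Q(0).$$
Fix a scale $\lambda\ge\max(Q(0),1/M)$. If $Q(y)\le\lambda$, then $0\le Q(uy)\le\lambda$ for $u\in[0,1]$. By Fact 1(a), $R(y)\le C_0\lambda$ for a constant $C_0$. Conversely, $0\le Q\le R+2Q(0)$, so $Q/\lambda$ is bounded by $C_0+2$ on $K_\lambda=\{R\le C_0\lambda\}$.

If $K_\lambda$ contains a line, it is invariant under translation along that line. The polynomials $Q$ and $R$ are then constant in that direction, because they are bounded on $K_\lambda$. We factor out all such directions, which only lowers the dimension. Lemma 10, applied to $R/(C_0\lambda)$, now gives a linear map $U_\lambda$ to coordinates satisfying Assumption 4.

For each such $\lambda\le2M$ that is a power of two, run Estimate for $Q/\lambda$ on $U_\lambda(f-f^*)$. Take medians of independent copies. By Claim 5, with probability $0.9$, every scale with $P(f)\le\lambda$ returns $P(f)\pm\epsilon\lambda/8$.

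Examine the scales from the largest down, maintaining the invariant $P(f)\le\lambda$. If the estimate is at least $\lambda/4$, then $P(f)\ge\lambda/8$, and we output it. Otherwise $P(f)\le\lambda/2$, and we halve $\lambda$. If $\lambda$ drops below $1/M$, we output 0.

It remains to bound the precision. For each standard basis vector $e$, one of $f^*\pm e$ is admissible, so $R(e)\le C_0M$. By Assumption 4(i), the entries of $U_\lambda$ are at most $C\sqrt m\,M^2$. Round them to multiples of $(\epsilon/(mnM))^C$. The bound on $\ell(W)$ for lines gives $\|z\|\le C|z|$. So the sketched vector still has norm at most 2, and by Fact 1(b) the value of $Q/\lambda$ changes negligibly. Each counter and each hash function now takes $O(\log(mnM/\epsilon))$ bits. □

## 4. THE LOWER BOUND

THEOREM 12. *For every even $k\ge4$ there is $\epsilon_k>0$ with the following property. For all large $m$, some convex form $P$ of degree $k$, with $|x|^k/2\le P(x)\le2|x|^k$, requires $\Omega(m^{1-1/k}/\log m)$ bits to approximate within $1\pm\epsilon_k$ in one pass. This holds for streams of length $O(m^8)$, even if random bits are free.*

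### 4.1 From Streams to Sketches

Reductions from streaming algorithms to linear sketches are due to Li, Nguyen and Woodruff [18] for very long streams, and to Jiang, Liu and Yu [16] for polynomial length. We include a proof of the version we need. Conditioning on memory states and then applying Chang's lemma is an idea of Hosseini, Lovett and Yaroslavtsev [14].

LEMMA 13. *Let a 1-pass decision algorithm use $b\le m/100$ bits, with $m$ large, and put $q=m^3$. For each $x\in\{\pm1\}^m$ there is a random stream of length $O(m^8)$, with frequency vector $x$, whose acceptance probability $p(x)$ satisfies*
$$|p(x)-\mathbf E\,h(Ax\bmod q)|\le0.02.$$
*Here $A\in\mathbb Z_q^{t\times m}$ and $h:\mathbb Z_q^t\to[0,1]$ are random, their joint law does not depend on $x$, and $t=O(b+\log m)$.*

PROOF. Let $\mu$ be the law of a vector with independent $\mathrm{Binomial}(m^5,1/2)$ coordinates, and let $N=m^2$. The stream inserts independent $y_1,\dots,y_N\sim\mu$ and then adds $x-Y$, where $Y=\sum_ay_a$. Each of these blocks is written in a canonical order.

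Fix the algorithm's random bits, giving each block its own string of fresh coins. Condition on the memory states after each of the first $N$ blocks. The $y_a$ remain independent, with laws $\mu_a$ obtained by conditioning $\mu$ on sets. Except with probability $0.01$, all these sets have measure at least $e^{-L}$, where $L=\ln(100N2^b)$. Assume this, and note that the output is now a function of $x-Y$.

Write $e(z)=e^{2\pi iz}$ and $\hat\mu_a(\xi)=\mathbf E\,e(\langle\xi,y_a\rangle)$. Define
$$\Omega=\Big\{\xi\in(\mathbb R/\mathbb Z)^m:\ \prod_a|\hat\mu_a(\xi)|\ge2^{-N}\Big\}.$$
Call a set of frequencies *dissociated* if every nontrivial combination with coefficients in $\{0,\pm1\}$ has a coordinate at distance at least $m^{-2}$ from $\mathbb Z$. At such a combination, $|\hat\mu|\le\cos(\pi m^{-2})^{m^5}\le e^{-2m}$.

Put $t=\lceil16(L+1)\rceil\le m$, and suppose $\xi_0,\dots,\xi_t\in\Omega$ are dissociated. For any phases $\omega_j$, expanding the product
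$$D(y)=\prod_j\Big(1+\tfrac14\operatorname{Re}\big(\omega_j\,e(\langle\xi_j,y\rangle)\big)\Big)$$
gives $\mathbf E_\mu D\le1+(5/4)^{t+1}e^{-2m}\le2$. Hence $\mathbf E_{\mu_a}\ln D\le L+1$. Choose the phases to make $\omega_j\hat\mu_a(\xi_j)\ge0$, and use $\ln(1+z)\ge z-z^2$ for $|z|\le1/4$. This gives
$$\sum_j\Big(\tfrac14|\hat\mu_a(\xi_j)|-\tfrac1{16}\Big)\le L+1.$$
By the arithmetic–geometric mean inequality, the average over $a$ of each $|\hat\mu_a(\xi_j)|$ is at least $1/2$. So $(t+1)/16\le L+1$, a contradiction.

A maximal dissociated subset of $\Omega$ thus has at most $t$ elements. Round them to multiples of $1/q$, and let them be the rows of $A/q$, padded with zero rows. By maximality, every $\xi\in\Omega$ is within $2m^{-2}$, in each coordinate, of an integer combination of these rows. Now let $x,x'\in\{\pm1\}^m$ satisfy $Ax\equiv Ax'\pmod q$, and put $v=x-x'$. Then $\langle\xi,v\rangle$ is within $\delta=4/m$ of an integer for every $\xi\in\Omega$.

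Let $\psi$ be an $O(1)$-Lipschitz function on $\mathbb R/\mathbb Z$ that equals $e(z)-1$ on $[-\delta,\delta]$ and vanishes outside $[-2\delta,2\delta]$. Write $\psi(z)=\sum_jc_je(jz)$. Parseval's identity for $\psi'$ and Cauchy–Schwarz give $\sum_j|c_j|=O(\sqrt\delta)$. If $g$ is the mass function of $Y$, then
$$g(y-v)-g(y)-\sum_jc_j\,g(y-jv)$$
has Fourier transform 0 on $\Omega$ and $O(2^{-N})$ elsewhere. So it is $O(2^{-N})$ at every $y$. Summing over the $2^{O(m\log m)}$ points where $g(y-v)\ne g(y)$, we obtain
$$\sum_y|g(y-v)-g(y)|=O(\sqrt\delta)+o(1)=o(1).$$
The conditional acceptance probability is therefore a function of $Ax\bmod q$, up to $o(1)$. □

### 4.2 A Polynomial That Defeats Every Sketch

We may assume $m=kd$, by leaving a few frequencies at zero. Split $x\in\{\pm1\}^m$ into blocks $x_1,\dots,x_k$ of length $d$. Let $G$ be a standard Gaussian tensor in $(\mathbb R^d)^{\otimes k}$. For a small constant $\beta>0$, define
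$$v(x)=d^{-k/2}x_1\otimes\dots\otimes x_k,\qquad\theta=\beta\sqrt d,\qquad W_G(x)=e^{\theta\langle G,v(x)\rangle-\theta^2/2}.$$
Put $\kappa=\langle v(x),v(x')\rangle=\prod_i(\langle x_i,x_i'\rangle/d)$. Then
$$\mathbf E_GW_G(x)=1,\qquad\mathbf E_GW_G(x)W_G(x')=e^{\theta^2\kappa}.\tag{4}$$

LEMMA 14. *Let $x,x'$ be independent and uniform in $X_1\times\dots\times X_k$, where each $X_i\subseteq\{\pm1\}^d$ has density at least $e^{-L}$ and $L=d^{1-1/k}$. For small $\beta$, we have $\mathbf Ee^{\theta^2\kappa}\le1+C\beta^2$.*

PROOF. Let $\varphi$ be the density of $x_i$ relative to the uniform measure. For $u>0$ and $\eta=\tanh u$, hypercontractivity on the cube [21] gives
$$\mathbf Ee^{u\langle x_i,x_i'\rangle}=(\cosh u)^d\sum_I\eta^{|I|}\hat\varphi(I)^2\le(\cosh u)^d\|\varphi\|_{1+\eta}^2\le e^{u^2d/2+2uL}.$$
All moments $\mathbf E\langle x_i,x_i'\rangle^r=|\mathbf Ex_i^{\otimes r}|^2$ are nonnegative. Taking $u=r/(L+\sqrt{rd})$ therefore bounds the $r$-th moment by $(C(L+\sqrt{rd}))^r$.

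For $1\le r\le d$, independence of the blocks gives
$$\frac{\theta^{2r}\,\mathbf E\kappa^r}{r!}\le\Big(C\beta^2\,\frac dr\big((L/d)^k+(r/d)^{k/2}\big)\Big)^r\le(C\beta^2)^r.$$
For $r>d$, the final bound follows from $|\kappa|\le1$. Sum over $r$. □

Write $A\in\mathbb Z_q^{t\times m}$ in blocks $A_1,\dots,A_k$. Let $\mathcal F_A$ be the partition of the cube by the value of $(A_1x_1,\dots,A_kx_k)\bmod q$, which determines $Ax\bmod q$. For uniform $x$, define
$$D_A(G)=\mathbf E_x\big|\mathbf E[W_G\mid\mathcal F_A]-1\big|.$$

LEMMA 15. *If $k\ge4$ and $t\ln q\le d^{1-1/k}/2$, then $\mathbf E_G\max_AD_A(G)\le C\beta+o(1)$.*

PROOF. First fix $A$. In each block, the classes of density below $\beta q^{-t}$ have total mass at most $\beta$. On every cell of $\mathcal F_A$ that avoids these classes, (4) and Lemma 14 show that the average of $W_G$ has mean 1 and variance at most $C\beta^2$. The other cells contribute at most $2k\beta$. So $\mathbf E_GD_A\le C\beta$.

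Next we bound the gradient of $D_A$, uniformly in $A$. Put $H_G=\mathbf E_xW_G(x)v(x)v(x)^\top$. The function $D_A$ is locally Lipschitz, and its derivative in a unit direction $S$ is at most
$$\theta\,\mathbf E_xW_G(x)|\langle S,v(x)\rangle|\le\theta\big(\mathbf E_xW_G\cdot\|H_G\|_{op}\big)^{1/2}=:\Lambda(G).$$
We have $\mathbf E_GH_G=d^{-k}I$. For independent uniform $x,x'$, the variable $\kappa$ is symmetric, so
$$\mathbf E_G|H_G-d^{-k}I|^2=\mathbf E\,\kappa^2(\cosh(\theta^2\kappa)-1)\le\theta^4(\mathbf E\kappa^8)^{1/2}(\mathbf Ee^{2\theta^2\kappa})^{1/2}\le Cd^{2-2k}.$$
Here we used $\mathbf E\kappa^8\le Cd^{-4k}$ and Lemma 14 for the whole cube. Thus $\mathbf E\|H_G\|_{op}\le Cd^{1-k}$, and $\mathbf E\Lambda\le Cd^{1-k/2}\le C/d$.

Finally, we use the rotation argument of Maurey and Pisier [22]. Let $G'$ be an independent copy of $G$, and put $G_\alpha=G\sin\alpha+G'\cos\alpha$. The derivative $\dot G_\alpha$ is standard Gaussian and independent of $G_\alpha$. There are $q^{tm}$ matrices $A$, so conditioning on $G_\alpha$ gives
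$$\begin{aligned}\mathbf E\max_A\big(D_A(G)-\mathbf ED_A\big)&\le\int_0^{\pi/2}\mathbf E\max_A\langle\nabla D_A(G_\alpha),\dot G_\alpha\rangle\,d\alpha\\&\le\frac\pi2\sqrt{2tm\ln q}\;\mathbf E\Lambda=O(d^{-1/(2k)}).\qquad\square\end{aligned}$$

PROOF OF THEOREM 12. Call $x$ *low* if $\langle G,v(x)\rangle\le\theta/3$, and *high* if $\langle G,v(x)\rangle\ge2\theta/3$. For fixed $x$, this inner product is $N(0,1)$, and weighting by $W_G(x)$ makes it $N(\theta,1)$. Also, a net argument shows that with probability $1-o(1)$, $G$ is bounded by $C_1\sqrt d$ on tensor products of unit vectors, for a constant $C_1$.

Let $t$ be the largest value allowed by Lemma 15. For small $\beta$ and large $m$, Markov's inequality lets us fix a $G$ satisfying the bound above together with
$$\max_AD_A\le0.01,\qquad\Pr_x[x\text{ is not low}]\le0.01,\qquad\mathbf E_xW_G(x)\mathbf 1[x\text{ is not high}]\le0.01.$$
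In particular, $|\mathbf E_xW_G-1|\le0.01$. For $x\in\mathbb R^m$, define
$$P(x)=|x|^k+\frac{\langle G,x_1\otimes\dots\otimes x_k\rangle}{C_1k\sqrt d}.$$
The second term has absolute value at most $|x|^k/k$, and its Hessian has spectral norm at most $(k-1)|x|^{k-2}$. The Hessian of the first term is at least $k|x|^{k-2}I$. So $P$ is convex and satisfies the stated bounds.

On the cube,
$$P(x)=d^{k/2}\Big(k^{k/2}+\frac{\langle G,v(x)\rangle}{C_1k\sqrt d}\Big).$$
The values at high and low points are thus separated by a constant factor. For small $\epsilon_k$, an approximation algorithm gives a test with $p(x)\ge2/3$ at high points and $p(x)\le1/3$ at low points. Hence
$$\mathbf E_x(W_G(x)-1)\,p(x)\ge\tfrac23(0.98)-\tfrac13-0.01>0.3.$$
Suppose the algorithm uses fewer than $c\,m^{1-1/k}/\log m$ bits, for a small constant $c$. Then Lemma 13 applies with at most $t$ rows, and it bounds the same quantity by
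$$\max_AD_A+0.02\,\mathbf E_x|W_G-1|<0.06.$$
This is a contradiction. □

## 5. EXTENSIONS

### 5.1 Moments of Linear Images

The next theorem shows that the smaller exponent of [15] holds for every subspace of $L_p$. Constants in this subsection depend on $p$.

THEOREM 16. *Fix a real $p>2$. Let $A$ be a matrix with $m$ columns and any number of rows, such that $\|Af\|_p^p$ has range $M$. Then $\|Af\|_p^p$ can be approximated within $1\pm\epsilon$ in one pass and $\tilde O(m^{1-2/p})$ space.*

PROOF. Factoring out the kernel, assume $A$ has rank $m$. Every $m$-dimensional subspace of $L_p$ embeds with distortion $1+\epsilon$ in $\ell_p^N$, with $N=(m/\epsilon)^{O(1)}$ [7]. So assume $A$ has at most $N$ rows.

Lewis's theorem [17] gives coordinates $y=Uf$, unit vectors $a_j$ and weights $w_j>0$ such that
$$\sum_jw_ja_ja_j^\top=I,\qquad\Phi:=\|Af\|_p^p=\sum_jw_j|z_j|^p,\qquad z_j=\langle a_j,y\rangle.$$
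Then $\sum_jw_j=m$. Put $\zeta=m^{1/p-1/2}|y|$. Hölder's inequality gives $\zeta^p\le\Phi$.

By the covariance bound in Claim 5, medians of sketches of width $\tilde O(m^{1-2/p})$ give estimates with $|\hat z_j-z_j|\le\epsilon\zeta$ for all $j$. The $F_2$ sketch of [3] gives $\hat\zeta\in[\zeta,2\zeta]$. Let $H=\{j:|\hat z_j|\ge\hat\zeta\}$. For small $\epsilon$, we have $|\hat z_j|^p=(1\pm C\epsilon)|z_j|^p$ on $H$, and $|z_j|\le3\zeta$ outside $H$.

Independently, and before reading the stream, draw a multiset $J$ of $t=\lceil m/\epsilon^2\rceil$ pairwise independent indices, each equal to $j$ with probability $w_j/m$. Run the algorithm of [15] on $(z_j)_{j\in J}$. In space $\tilde O(t^{1-2/p})$, it returns $\hat F=(1\pm\epsilon)\sum_{j\in J}|z_j|^p$. Output
$$\sum_{j\in H}w_j|\hat z_j|^p+\frac mt\Big(\hat F-\sum_{j\in J\cap H}|\hat z_j|^p\Big).$$

The quantity $(m/t)\sum_{j\in J}|z_j|^p$ has mean $\Phi$, so it is at most $100\Phi$ with probability $0.99$. In that event, the output is within $C\epsilon\Phi$ of
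$$\sum_{j\in H}w_j|z_j|^p+\frac mt\sum_{j\in J\setminus H}|z_j|^p.$$
Given $H$, this has mean $\Phi$ and variance at most $(m/t)(3\zeta)^p\Phi\le C\epsilon^2\Phi^2$. Apply Chebyshev's inequality and rescale $\epsilon$. Coefficients are rounded as in Section 3.4, and outputs below $1/(2M)$ are replaced by 0. □

### 5.2 Bounded Polynomials on Any Convex Body

For an arbitrary body, one pass is not enough. The form $\langle y,z\rangle$ on the product of the $\ell_1$ and $\ell_\infty$ balls encodes the indexing problem, which needs linear space. With a few more passes, we can find the heavy directions and measure them exactly.

THEOREM 17. *Let $K\subset\mathbb R^m$ be a convex body, and let $P$ be any polynomial of degree at most $k$ with $|P|\le1$ on $K$. Given the promise $f\in K$, a $(k+1)$-pass algorithm estimates $P(f)$ within $\pm\epsilon$ in $\tilde O(m^{1-1/(2k+1)})$ space. The algorithm is non-uniform, and only its state between updates is charged.*

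PROOF. Append a constant coordinate 1 to $f$, homogenize $P$, and replace $K$ by the convex hull of $\pm(K\times\{1\})$. By (1), the task becomes estimating $B(x,\dots,x)$, where $\|x\|\le1$ and $B$ is a symmetric $k$-linear form with $\|B\|\le C$. We keep writing $m$ for the dimension. Fix a width $s\le m$, and put $\nu=m/s$.

We use two facts from convex geometry. First, there are coordinates, called the $\ell$-position, in which $\ell(\mathbb R^m)\le1$ and $w:=\mathbf E\sup_{z\in K}\langle z,\gamma\rangle\le Cm\log m$ [22]. In particular, $\|z\|\le|z|\le Cw\|z\|$. Second, an $s\times m$ standard Gaussian matrix $G$ satisfies $\mathbf E\sup_{z\in K}\big||Gz|-\sqrt s\,|z|\big|\le Cw$ [25].

*The first pass.* Measure $Gx$, and choose $x_0\in K$ with $Gx_0=Gx$. With probability $0.99$, the residual $r=x-x_0$ has $|r|/\sqrt s\lesssim\nu$.

*A later pass.* Given a subspace $V$ of codimension at most $ks$, measure $\Pi_{V^\perp}r$ and $G_i\Pi_Vr$, for fresh $s\times m$ Gaussian matrices $G_1,\dots,G_k$. Put
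$$\hat x_i=x_0+\Pi_{V^\perp}r+\Pi_VG_i^\top G_i\Pi_Vr/s.$$
Let $r'=\Pi_Vr$. The errors $\hat x_i-x$ are independent, and each is distributed as
$$(\chi^2/s-1)\,r'+(\chi|r'|/s)\,\gamma_{V\cap r'^\perp},$$
where $\chi^2$ is an independent chi-squared variable with $s$ degrees of freedom. So the errors are centered, have covariance $\lesssim\nu^2\Pi_V$, and satisfy $\mathbf E\|\hat x_i-x\|^2\lesssim\nu^2$.

*Finding the heavy directions.* Let $T_i=B(x,\dots,x,\cdot,\dots,\cdot)$ have $i$ free arguments. Call $V$ *$j$-good* if $|T_i|_V\lesssim\nu^{k-i}/\sqrt s$ for all $i\ge j$. Since $T_k=B$, Corollary 9 provides a $k$-good subspace in advance.

Suppose $V$ is $(j+1)$-good, with $j\ge1$. Make a pass, and form $\hat T=B(\hat x_1,\dots,\hat x_{k-j},\cdot,\dots,\cdot)$. By Lemma 3 and Markov's inequality, with probability $1-1/(100k)$,
$$\|\hat T\|\lesssim\nu^{k-j},\qquad|\hat T-T_j|_V\lesssim\nu^{k-j}/\sqrt s.$$
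Apply Corollary 9 to the known form $\hat T$, removing at most $s$ more dimensions. By the triangle inequality, the resulting subspace is $j$-good.

After $k-1$ such passes, $V$ is 1-good. Make one more pass and output $B(\hat x_1,\dots,\hat x_k)$. By Lemma 3, its mean squared error is $\lesssim\nu^{2k}/s=m^{2k}/s^{2k+1}$. This is at most $\epsilon^2/100$ for some $s=\tilde O(m^{1-1/(2k+1)})$. If that width exceeds $m$, we store $f$ instead.

*Implementation.* The point $x_0$ and the subspaces are functions of the stored measurements, so they need not be stored. All measured values are polynomially bounded with high probability. We can therefore obtain them within $(\epsilon/m)^C$ by rounding coefficients and counting modulo an $O(\log(mn/\epsilon))$-bit number. The bound on $|r|$ needs only $|G(x-x_0)|\le1$. The vectors $\hat x_i$ and forms $\hat T$ change negligibly, because $\|\cdot\|$ and $|\cdot|$ are polynomially equivalent.

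Finally, the output depends only on $f$ and the random choices, and there are $(2n+1)^m$ admissible vectors. By a Chernoff bound and a union bound, it suffices to sample from a fixed list of $O(m\log(2n))$ choices. □

For even $k$, the lower bounds for $F_k$ [5, 11] show that no constant number of passes gives an exponent below $1-2/k$ in Theorem 17. The exact exponent remains open.

## 6. REFERENCES

[1] S. Aaronson and A. Ambainis. Forrelation: a problem that optimally separates quantum from classical computing. *STOC*, 2015.

[2] A. A. Ahmadi, E. de Klerk, and G. Hall. Polynomial norms. arXiv:1704.07462.

[3] N. Alon, Y. Matias, and M. Szegedy. The space complexity of approximating the frequency moments. *STOC*, 1996.

[4] A. Andoni, R. Krauthgamer, and I. Razenshteyn. Sketching and embedding are equivalent for norms. *STOC*, 2015.

[5] Z. Bar-Yossef, T. S. Jayram, R. Kumar, and D. Sivakumar. An information statistics approach to data stream and communication complexity. *FOCS*, 2002.

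[6] J. Błasiok, V. Braverman, S. Chestnut, R. Krauthgamer, and L. Yang. Streaming symmetric norms via measure concentration. *STOC*, 2017.

[7] J. Bourgain, J. Lindenstrauss, and V. Milman. Approximation of zonoids by zonotopes. *Acta Math.* 162, 1989.

[8] V. Braverman, S. Chestnut, D. Woodruff, and L. Yang. Streaming space complexity of nearly all functions of one variable on frequency vectors. *PODS*, 2016.

[9] V. Braverman and R. Ostrovsky. Zero-one frequency laws. *STOC*, 2010.

[10] S. Bravyi, D. Gosset, D. Grier, and L. Schaeffer. Classical algorithms for Forrelation. arXiv:2102.06963.

[11] A. Chakrabarti, S. Khot, and X. Sun. Near-optimal lower bounds on the multi-party communication complexity of set disjointness. *CCC*, 2003.

[12] M. Charikar, K. Chen, and M. Farach-Colton. Finding frequent items in data streams. *ICALP*, 2002.

[13] G. H. Hardy and J. E. Littlewood. Bilinear forms bounded in space $[p,q]$. *Quart. J. Math.* 5, 1934.

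[14] K. Hosseini, S. Lovett, and G. Yaroslavtsev. Optimality of linear sketching under modular updates. *CCC*, 2019.

[15] P. Indyk and D. Woodruff. Optimal approximations of the frequency moments of data streams. *STOC*, 2005.

[16] C. Jiang, Y. Liu, and H. Yu. Turnstile streaming algorithms might (still) as well be linear sketches, for polynomial-length streams. Preprint, 2026.

[17] D. R. Lewis. Finite dimensional subspaces of $L_p$. *Studia Math.* 63, 1978.

[18] Y. Li, H. Nguyen, and D. Woodruff. Turnstile streaming algorithms might as well be linear sketches. *STOC*, 2014.

[19] Y. Li and D. Woodruff. Tight bounds for sketching the operator norm, Schatten norms, and subspace embeddings. *APPROX/RANDOM*, 2016.

[20] A. Montanari, D. Reichman, and O. Zeitouni. On the limitation of spectral methods: from the Gaussian hidden clique problem to rank one perturbations of Gaussian tensors. *NIPS*, 2015.

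[21] R. O'Donnell. *Analysis of Boolean Functions.* Cambridge University Press, 2014.

[22] G. Pisier. *The Volume of Convex Bodies and Banach Space Geometry.* Cambridge University Press, 1989.

[23] T. Praciano-Pereira. On bounded multilinear forms on a class of $\ell_p$ spaces. *J. Math. Anal. Appl.* 81, 1981.

[24] J. Tropp. An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.* 8, 2015, Chapter 4.

[25] R. Vershynin. *High-Dimensional Probability.* Cambridge University Press, 2018, Theorem 9.1.1.

[26] L. Yang. Near-optimal bounds for sketching the Schatten norms. arXiv:2608.22247.
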